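# On Semidefinite Least Squares and the Size of Formulations of Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact semidefinite formulation of satisfiability on $n$ variables uses a matrix of order $2^n$, and its least squares residual certifies unsatisfiability. This paper determines how much of this certificate survives when the matrix is made smaller. First, for fixed $k$, a principal submatrix of order $2^{n/2}n^{O(k)}$ is already exact for $k$-SAT. For every $r$ between this order and $2^n$, a principal submatrix of order at most $r$ gives every unsatisfiable $k$-CNF formula a least squares value of at least $r2^{-n}/n^{O(k)}$. Second, for large $k$ this trade-off is essentially optimal among all semidefinite formulations whose feasible region does not depend on the formula. Specifically, for $k\ge 2^{12}$ and sufficiently large $n$, every such formulation of order $r$ gives some minimal unsatisfiable $k$-CNF formula a value of at most $r2^{-(1-\varepsilon_k)n}$, where $\varepsilon_k=O(\log^2k/k)$. Third, for the same $k$ and $n$, no fixed principal submatrix of order below $2^{(1-\varepsilon_k)n/2}$ is exact. The main tool is a hypercontractive inequality for square roots of conditional expectations of positive semidefinite matrices.

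## 1 Introduction

The satisfiability (SAT) problem has an exact formulation as a semidefinite programming (SDP) problem. It comes from Lasserre's hierarchy [15], and its matrix variable has one row for each of the $2^n$ subsets of the variables [2]. Anjos and Vieira [3] studied the associated semidefinite least squares (SLS) problem, which minimizes the squared violation of the clause constraints. They showed that the violation is bounded away from zero for every unsatisfiable formula, and that the optimal residuals carry information about minimal unsatisfiable subformulas. The obstacle to using these residuals is the size of the matrix.

The usual remedy is to keep only a principal submatrix. The relaxations of Anjos [1] and of van Maaren, van Norden and Heule [24] are of this kind, see also [22], but they are not exact in general. Fawzi, Saunderson and Parrilo [9] and Sakaue et al. [20] proved that sets of size slightly more than $n/2$ suffice for exact optimization of polynomials of bounded degree. This still keeps at least half of the rows.

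Lower bounds for arbitrary SDP formulations began with Lee, Raghavendra and Steurer [16], and they have recently become exponential. For approximating MAX-3-SAT, Kothari and Lin [14] proved a bound of $\exp(\Omega(n/\log^2n))$, and Pelleriti and Pokutta [19] proved $\exp(\Omega(n))$. A preprint of OpenAI [18] gives an exponential bound for perfect matching. These results do not identify the constant in the exponent. They also concern formulations that certify a substantial violation, whereas any positive residual proves unsatisfiability.

This paper relates the order of a formulation of $k$-SAT to the residual that it can guarantee. For large $k$ and $2^{n/2}n^{O(k)}\le r\le2^n$, we show that the best worst-case SLS value at order $r$ is

$$r/2^n,$$

up to a factor $2^{O(n\log^2k/k)}$. This holds over all formulations with a fixed feasible region. Thus the order can be reduced to about its square root without losing exactness, and the SLS value must then shrink in proportion to the order. For fixed principal submatrices we also show that the square root is the limit. The construction applies to every $k$, but unlike those of [14, 19], our lower bounds say nothing about small $k$.

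Several ingredients have predecessors. Square roots of positive semidefinite factors with a small high-degree part are central in [14, 16, 19]. We construct such square roots one coordinate at a time, in the manner of a hypercontractive inequality (compare [5]). The construction needs no noise, which is what lets us treat exponentially small residuals. Our test function is a truncated planted density, as in [4, 8, 19]. The bound for principal submatrices uses the moment matrices of Grigoriev [11] and Schoenebeck [21].

The rest of the paper is organized as follows. Section 1.1 defines the model and states the results. Section 2 gives the smaller exact formulations. Section 3 proves the inequality for square roots, and Section 4 uses it to bound the SLS value of every formulation. Section 5 treats principal submatrices of order below $2^{n/2}$. Section 6 applies the results to minimal unsatisfiability, and Section 7 concludes.

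### 1.1 Semidefinite Formulations of $k$-SAT

Truth assignments are vectors $x\in\{\pm1\}^n$, and $[n]=\{1,\dots,n\}$. A $k$-CNF formula is a set of clauses with at most $k$ literals each. For a clause $C$, let $e_C(x)=1$ if $x$ falsifies $C$, and $e_C(x)=0$ otherwise. The number of clauses of $F$ falsified by $x$ is

$$v_F(x)=\sum_{C\in F}e_C(x).$$

We write $\mathcal S^r_+$ for the cone of real positive semidefinite matrices of order $r$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

**Definition 1.1.** A *formulation of $k$-SAT of order $r$* on $n$ variables consists of:

- a set $\mathcal K=\{Y\in\mathcal S^r_+:\mathcal A(Y)=b\}$, where $\mathcal A$ is linear;
- a matrix $Y^x\in\mathcal K$ for each assignment $x$;
- an affine function $q_C$ for each clause $C$ with at most $k$ literals, such that $q_C(Y^x)=e_C(x)$ for all $x$.

The *SLS value* of a formula $F$ is

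$$\operatorname{ls}(F)=\inf_{Y\in\mathcal K}\ \sum_{C\in F}q_C(Y)^2 .$$

The *margin* of the formulation is the minimum of $\operatorname{ls}(F)$ over the unsatisfiable $k$-CNF formulas. The formulation is *exact* if its margin is positive.

Satisfiable formulas have value zero. No symmetry is assumed, and the number of equations and the size of the coefficients are unrestricted. The constraint used in [3] for a clause with $i$ literals is $2^iq_C$, so the two normalizations of the SLS value differ by a factor of at most $4^k$.

The standard formulations are built from the monomials $\chi_J(x)=\prod_{i\in J}x_i$. For a family $\mathcal B$ of subsets of $[n]$, let

$$W(\mathcal B)=\{I\Delta J: I,J\in\mathcal B\},$$

where $\Delta$ denotes symmetric difference.

**Definition 1.2.** Suppose that $W(\mathcal B)$ contains all sets of size at most $k$. The *partial lifting* defined by $\mathcal B$ has feasible region

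$$\mathcal K_{\mathcal B}=\{Y=(y_{I\Delta J})_{I,J\in\mathcal B}:\ Y\succeq0,\ y_\emptyset=1\}.$$

The matrix $Y^x$ has $y_J=\chi_J(x)$. Each $Y$ defines a linear functional by $L_Y(\chi_J)=y_J$ for $J\in W(\mathcal B)$, and $q_C(Y)=L_Y(e_C)$.

The condition $Y\succeq0$ says that $L_Y(f^2)\ge0$ for all $f\in\operatorname{span}\{\chi_J:J\in\mathcal B\}$. The set $\mathcal K_{\mathcal B}$ is compact. When $\mathcal B$ contains all subsets of $[n]$, it is the set $\Omega_n$ of [3].

Throughout, let

$$\varepsilon_k=20(\log_2k)^2/k .$$

**Theorem 1.1.**

(i) *If $2(n+1)^k2^{\lceil n/2\rceil}\le r\le2^n$, then some partial lifting of order at most $r$ is exact and has margin at least*

$$\frac{1}{4(2n+1)^{2k}}\cdot\frac{r}{2^n}.$$

(ii) *Let $k\ge2^{12}$ and let $n$ be sufficiently large in terms of $k$. Then every formulation of order $r$ has margin at most*

$$2^{\varepsilon_kn}\cdot\frac{r}{2^n}.$$

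(iii) *For $k$ and $n$ as in* (ii), *every exact partial lifting has order at least $2^{(1-\varepsilon_k)n/2}$.*

The three parts are proved in Sections 2, 4 and 5, respectively.

## 2 An Exact Formulation of Square Root Order

Fix an integer $s$ with $0\le s\le n/2$ and disjoint sets $U,U'\subseteq[n]$ of size $s$. Define

$$\mathcal B_s=\{J\subseteq[n]:\ |J\cap U|\le k\ \text{ or }\ |J\cap U'|\le k\},$$

and let $V_s$ be the span of the corresponding monomials. Then

$$|\mathcal B_s|\le2(s+1)^k2^{n-s}. \tag{1}$$

Every $J$ is the symmetric difference of $J\setminus U'$ and $J\cap U'$, and both belong to $\mathcal B_s$. Hence $L_Y$ is defined on all functions on the cube.

If a function $f$ does not depend on the variables in $U$, or does not depend on those in $U'$, then $e_Cf\in V_s$ for every clause $C$ with at most $k$ literals. This is the only property of $V_s$ that we need.

**Theorem 2.1.** *Let $F$ be an unsatisfiable $k$-CNF formula. Then $2^{s/2}v_F-1$ is a sum of squares of functions in $V_s$. Consequently, in the partial lifting defined by $\mathcal B_s$,*

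$$\operatorname{ls}(F)\ge\frac{2^{-s}}{|F|}.$$

*Proof.* Order the clauses of $F$. Let $h_C(x)=1$ if $C$ is the first clause falsified by $x$, and $h_C(x)=0$ otherwise. Then $e_Ch_C=h_C$, and $\sum_{C\in F}h_C=1$ because $F$ is unsatisfiable.

Fix $C$. For $\xi\in\{\pm1\}^U$ define

$$a_\xi(x)=2^{s/4}\,\mathbf 1[x_U=\xi],\qquad b_\xi(x)=2^{-s/4}\,h_C(\xi,x_{[n]\setminus U}).$$

These functions satisfy

$$\sum_\xi a_\xi b_\xi=h_C,\qquad\sum_\xi a_\xi^2=2^{s/2},\qquad\sum_\xi b_\xi^2\le2^{s/2}.$$

Let $d=\big(2^{s/2}-\sum_\xi b_\xi^2\big)^{1/2}$. Expanding the squares and using $e_C^2=e_C$ gives

$$2^{s/2}e_C-h_C=\frac12\sum_\xi(e_Ca_\xi-e_Cb_\xi)^2+\frac12(e_Cd)^2. \tag{2}$$

The function $a_\xi$ does not depend on $x_{U'}$, and $b_\xi$ and $d$ do not depend on $x_U$. Thus each function squared in (2) lies in $V_s$. Summing (2) over $C\in F$ proves the first assertion.

Applying $L_Y$ gives $\sum_{C\in F}q_C(Y)\ge2^{-s/2}$ for every $Y\in\mathcal K_{\mathcal B_s}$. The second assertion follows from the Cauchy–Schwarz inequality. □

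The functions $a_\xi$ and $b_\xi$ give the elementary bound $\sqrt N$ on the factorization norm of an $N\times N$ matrix with bounded entries, see [17]. We will see that the resulting loss is unavoidable for large $k$.

*Proof of Theorem 1.1(i).* Let $s$ be the least integer with $2(n+1)^k2^{n-s}\le r$. The hypothesis gives $1\le s\le n/2$, and (1) gives $|\mathcal B_s|\le r$. By minimality, $2^{-s}>r2^{-n}/(4(n+1)^k)$. A $k$-CNF formula has at most $(2n+1)^k$ clauses, so Theorem 2.1 gives the result. □

**Example 2.1.** For $k=3$, $n=60$ and $s=30$, the set $U$ has $4526$ subsets of size at most three. The partial lifting therefore has order less than $2\cdot4526\cdot2^{30}<10^{13}$, whereas $\Omega_{60}$ has order greater than $10^{18}$. Both are exact for all 3-CNF formulas on 60 variables.

**Remark 2.1.** Identity (2) also applies to clauses of any length. For each $C\in F$, require the matrix $(L(e_C\chi_I\chi_J))_{I,J}$ to be positive semidefinite, where $I$ and $J$ range over the sets that miss $U$ or miss $U'$. Add the equations $L(1)=1$ and $L(e_C)=0$ for $C\in F$. With $s=\lfloor n/2\rfloor$, this SDP has $|F|$ blocks of order at most $2^{\lceil n/2\rceil+1}$, and it is feasible if and only if $F$ is satisfiable.

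## 3 Square Roots of Conditional Expectations

This section contains the technical lemmas for the lower bound. Fix $0<\theta\le1$, and let

$$p=1+\theta,\qquad\omega=\theta/8.$$

We use the fact that $t\mapsto t^\theta$ is operator monotone [6, Chapter V].

**Lemma 3.1.** *Let $G_+,G_-\succeq0$, and let $G=(G_++G_-)/2$. Put $X_\sigma=G_\sigma^{1/2}-G^{1/2}$ for $\sigma=\pm$, and $D=X_+^2+X_-^2$. Then*

$$\operatorname{tr}(G+\omega D)^p\le\tfrac12\big(\operatorname{tr}G_+^p+\operatorname{tr}G_-^p\big).$$

*Proof.* We have $X_\sigma^2\preceq2(G_\sigma+G)$, so $D\preceq8G$. Hence $G+tD\preceq2G$ for $0\le t\le\omega$, and

$$\operatorname{tr}(G+\omega D)^p-\operatorname{tr}G^p=p\int_0^\omega\operatorname{tr}\big((G+tD)^\theta D\big)\,dt\le p\,2^\theta\omega\operatorname{tr}(G^\theta D)\le\frac\theta2\operatorname{tr}(G^\theta D). \tag{3}$$

Next we claim that, for real $a,b\ge0$,

$$a^p-b^p-p\,b^\theta(a-b)\ge\theta\,b^\theta(\sqrt a-\sqrt b)^2. \tag{4}$$

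By homogeneity and continuity we may take $b=1$ and $a=t^2$ with $t>0$. Since $t^{2\theta}\ge1+2\theta\ln t\ge1+2\theta(1-1/t)$, the left side of (4) is at least

$$t^2+2\theta(t^2-t)-1-(1+\theta)(t^2-1)=\theta(t-1)^2 .$$

This proves the claim.

Let $(a_i,f_i)$ and $(b_j,g_j)$ be the eigenvalues and orthonormal eigenvectors of $G_\sigma$ and $G$. The matrix with entries $c_{ij}=\langle f_i,g_j\rangle^2$ is doubly stochastic, and $\langle f_i,X_\sigma g_j\rangle=(\sqrt{a_i}-\sqrt{b_j})\langle f_i,g_j\rangle$. Multiply (4) for the pair $(a_i,b_j)$ by $c_{ij}$ and sum. This gives

$$\operatorname{tr}G_\sigma^p-\operatorname{tr}G^p-p\operatorname{tr}\big(G^\theta(G_\sigma-G)\big)\ge\theta\operatorname{tr}(G^\theta X_\sigma^2).$$

On averaging over $\sigma$, the linear terms cancel, and we obtain

$$\tfrac12\big(\operatorname{tr}G_+^p+\operatorname{tr}G_-^p\big)-\operatorname{tr}G^p\ge\frac\theta2\operatorname{tr}(G^\theta D).$$

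Together with (3), this proves the lemma. □

A *partial assignment* is a vector $\alpha\in\{0,\pm1\}^M$, and $|\alpha|$ is the size of its support. We write $\alpha\sqsubseteq\beta$ if $\beta$ agrees with $\alpha$ on the support of $\alpha$. In the next lemma, $\psi$ is uniform on $\{\pm1\}^M$.

**Lemma 3.2.** *Let $P:\{\pm1\}^M\to\mathcal S^r_+$. There are matrices $R_\alpha$, one for each partial assignment, with $r$ rows and a common number of columns, such that the following hold.*

(a) *For every partial assignment $\beta$,*

$$\Big(\sum_{\alpha\sqsubseteq\beta}R_\alpha\Big)\Big(\sum_{\alpha\sqsubseteq\beta}R_\alpha\Big)^T=\mathbb E\big[P(\psi)\mid\beta\sqsubseteq\psi\big].$$

(b) *We have*

$$\sum_\alpha\big(\omega^{|\alpha|}\|R_\alpha\|^2\big)^p\le\mathbb E\operatorname{tr}P(\psi)^p.$$

(c) *Let $\alpha$ be supported in $\{1,\dots,i\}$, let $S\subseteq\{i+1,\dots,M\}$, and let $\beta$ be uniform among the partial assignments with support $S$. Then*

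$$\mathbb E_\beta\Big(\sum_{\beta'\sqsubseteq\beta}R_{\alpha+\beta'}\Big)\Big(\sum_{\beta'\sqsubseteq\beta}R_{\alpha+\beta'}\Big)^T=R_\alpha R_\alpha^T.$$

*Proof.* We define positive semidefinite matrices $G^{(i)}(\psi_{i+1},\dots,\psi_M)$ whose $r\times r$ blocks are indexed by pairs of elements of $\{0,\pm1\}^i$. Let $G^{(0)}=P$.

Given $G^{(i-1)}$, fix $\psi_{i+1},\dots,\psi_M$, and let $G_\pm$ be the values of $G^{(i-1)}$ at $\psi_i=\pm1$. In the notation of Lemma 3.1, put

$$Z=\big[\,G^{1/2}\ \ \sqrt\omega X_+\ \ \sqrt\omega X_-\,\big],\qquad G^{(i)}=Z^TZ.$$

The three block columns of $Z$ correspond to the values $0,1,-1$ of the new index. The matrix $G^{(i)}$ has the same nonzero eigenvalues as $ZZ^T=G+\omega D$. By Lemma 3.1, $\mathbb E\operatorname{tr}(G^{(i)})^p$ does not increase with $i$. Hence the constant matrix $\Gamma=G^{(M)}$ satisfies

$$\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}P^p. \tag{5}$$

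Since $\Gamma\succeq0$, we can write its blocks as

$$\Gamma_{\alpha\alpha'}=\omega^{(|\alpha|+|\alpha'|)/2}R_\alpha R_{\alpha'}^T.$$

Choose a unit eigenvector for the largest eigenvalue of each diagonal block. Padded with zeros, these vectors are orthonormal. Jensen's inequality in an eigenbasis of $\Gamma$ then gives $\sum_\alpha\|\Gamma_{\alpha\alpha}\|^p\le\operatorname{tr}\Gamma^p$. Together with (5), this proves (b).

Define the vectors

$$t_0=(1,0,0)^T,\qquad t_1=(1,\omega^{-1/2},0)^T,\qquad t_{-1}=(1,0,\omega^{-1/2})^T.$$

Then $Z(I\otimes t_0)=G^{1/2}$ and $Z(I\otimes t_{\pm1})=G_\pm^{1/2}$. Thus compressing $G^{(i)}$ by $I\otimes t_0$ averages $G^{(i-1)}$ over $\psi_i$, and compressing it by $I\otimes t_{\pm1}$ sets $\psi_i=\pm1$. By downward induction on $i$, for every $\beta$ supported in $\{i+1,\dots,M\}$,

$$T_\beta^T\,\Gamma\,T_\beta=\mathbb E\big[G^{(i)}\mid\beta\sqsubseteq\psi\big],\qquad\text{where }T_\beta=I\otimes t_{\beta_{i+1}}\otimes\dots\otimes t_{\beta_M}.$$

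The $(\alpha,\alpha)$ block of this identity reads

$$\omega^{|\alpha|}\Big(\sum_{\beta'\sqsubseteq\beta}R_{\alpha+\beta'}\Big)\Big(\sum_{\beta'\sqsubseteq\beta}R_{\alpha+\beta'}\Big)^T=\mathbb E\big[G^{(i)}_{\alpha\alpha}\mid\beta\sqsubseteq\psi\big]. \tag{6}$$

The case $i=0$ is (a). For (c), average (6) over the partial assignments $\beta$ with support $S$. The right side becomes $\mathbb E\,G^{(i)}_{\alpha\alpha}$, which equals $\omega^{|\alpha|}R_\alpha R_\alpha^T$ by the case $\beta=0$ of (6). □

The bound in (b) does not depend on $M$. This matters because we will take $M$ to be about $2^kn$.

## 4 The Least Squares Value of an Arbitrary Formulation

From now on $k\ge2^{12}$ is fixed and $n$ is sufficiently large, except in Proposition 6.1. Let

$$m=4n,\qquad\delta=\frac{3\ln k}{k},\qquad\ell=\lceil\delta n\rceil,\qquad N=\sum_{i\le2\ell}\binom mi .$$

We have

$$N\le\Big(\frac{em}{2\ell}\Big)^{2\ell}\le\Big(\frac{2e}{\delta}\Big)^{2\ell}\le k^{2\ell}. \tag{7}$$

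Moreover $\delta(4+9\log_2k)+1/k\le19.5(\log_2k)^2/k$. For large $n$ it follows that

$$16m^2(16k^9)^\ell\,2^{n/k}\le n^{-2}2^{\varepsilon_kn}. \tag{8}$$

### 4.1 A Family of Formulas

**Lemma 4.1.** *There are distinct sets $T_1,\dots,T_m\subseteq[n]$ of size $k$ such that the union of any $\ell$ of them has more than $n-\ell$ elements.*

*Proof.* Choose the sets independently and uniformly. The probability that some $\ell$ of them all miss a common set of size $\ell$ is at most

$$\binom n\ell\binom m\ell\Big(1-\frac\ell n\Big)^{k\ell}\le\Big(\frac{4e^2}{\delta^2}\,e^{-k\delta}\Big)^\ell\le2^{-\ell}.$$

The probability that two of the sets coincide is at most $m^2/\binom nk$. Both bounds tend to zero. □

Fix such sets. Let $\mathcal C$ consist of the $2^km$ clauses whose set of variables is one of the $T_j$. Every assignment $x$ falsifies exactly one clause on $T_j$, which we denote by $C_j(x)$. All the hard formulas below are subsets of $\mathcal C$.

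The next lemma is a version of the factorization theorem for semidefinite lifts [10]. We include a proof because Definition 1.1 uses a quadratic objective and allows $q_C$ to take negative values.

**Lemma 4.2.** *Suppose that a formulation of order $r$ has $\operatorname{ls}(F)\ge\eta^2$ for every unsatisfiable $F\subseteq\mathcal C$, where $\eta>0$. Then there are positive semidefinite matrices $P_F$ and $Q_x$ of order at most $r+|\mathcal C|+1$ such that*

$$\operatorname{tr}(P_FQ_x)=v_F(x)-\eta\quad\text{for all unsatisfiable }F\subseteq\mathcal C\text{ and all }x. \tag{9}$$

*Proof.* Let $Q_x$ be the block diagonal matrix

$$Q_x=Y^x\oplus\operatorname{diag}\big(e_C(x):C\in\mathcal C\big)\oplus(1),$$

and let $\mathcal L$ be the span of these matrices. For an unsatisfiable $F\subseteq\mathcal C$, there is a linear functional $\varphi$ on $\mathcal L$ with $\varphi(Q_x)=v_F(x)-\eta$, because this number is a fixed linear combination of diagonal entries.

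We show that $\varphi(Q)\ge0$ whenever $Q=\sum_xc_xQ_x\succeq0$. The numbers $t=\sum_xc_x$ and $t_C=\sum_xc_xe_C(x)$ are nonnegative, and $\varphi(Q)=\sum_{C\in F}t_C-\eta t$. If $t=0$, there is nothing to prove. Otherwise $Y=t^{-1}\sum_xc_xY^x$ belongs to $\mathcal K$, and $q_C(Y)=t_C/t\ge0$. Therefore

$$\sum_{C\in F}q_C(Y)\ge\Big(\sum_{C\in F}q_C(Y)^2\Big)^{1/2}\ge\eta,$$

so $\varphi(Q)\ge0$.

Restrict all the matrices to the sum of the ranges of the $Q_x$. Then $\mathcal L$ contains the positive definite matrix $\sum_xQ_x$. By SDP duality under Slater's condition, there is $P_F\succeq0$ with $\varphi(Q)=\operatorname{tr}(P_FQ)$ for all $Q\in\mathcal L$. □

### 4.2 The Lower Bound

**Theorem 4.1.** *Let $\eta>0$. If* (9) *holds with positive semidefinite matrices of order $r$, then*

$$\eta^2\le n^{-2}\,r\,2^{-(1-\varepsilon_k)n}.$$

*Proof.* The clauses on $T_1$ form an unsatisfiable formula with $v_F=1$, so $\eta\le1$.

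*Step 1: normalization.* We use the determinant argument of Kiefer and Wolfowitz [13]; see [7] for rescalings of factorizations. Compress all the matrices to the sum of the ranges of the $Q_x$. Choose a probability vector $\mu$ that maximizes the determinant of $\bar Q=\sum_x\mu_xQ_x$. The optimality condition gives $\operatorname{tr}(\bar Q^{-1}Q_x)\le r$ for all $x$.

Replace $Q_x$ by $\bar Q^{-1/2}Q_x\bar Q^{-1/2}$ and $P_F$ by $\bar Q^{1/2}P_F\bar Q^{1/2}$. Then (9) still holds, and

$$\operatorname{tr}Q_x\le r,\qquad\operatorname{tr}P_F=\sum_x\mu_x\big(v_F(x)-\eta\big)\le m. \tag{10}$$

*Step 2: a square root of the number of falsified clauses.* For $\psi\in\{\pm1\}^{\mathcal C}$, let $F_\psi=\{C:\psi_C=-1\}$. For uniform $\psi$, each assignment satisfies $F_\psi$ with probability $2^{-m}$. Hence $F_\psi$ is satisfiable with probability at most $2^{n-m}=2^{-3n}$.

Put $P(\psi)=P_{F_\psi}$ if $F_\psi$ is unsatisfiable, and $P(\psi)=0$ otherwise. Order $\mathcal C$ so that the clauses on $T_1$ come first, then those on $T_2$, and so on. Apply Lemma 3.2 with $\theta=1/k$, so that $\omega=1/(8k)$. By (10), the right side of Lemma 3.2(b) is at most $m^p$.

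For an assignment $x$, a vector $z\in\{\pm1\}^m$ and a set $u\subseteq[m]$, let $\alpha(x,z,u)$ be the partial assignment that gives the value $z_j$ to $C_j(x)$ for each $j\in u$. Define

$$\rho_{x,u}(z)=Q_x^{1/2}R_{\alpha(x,z,u)},\qquad\rho_x(z)=\sum_{u\subseteq[m]}\rho_{x,u}(z).$$

The matrix $\rho_{x,u}(z)$ depends only on the entries $z_j$ with $j\in u$.

If $\psi$ extends $\alpha(x,z,[m])$, then $x$ falsifies exactly $v(z)=\sum_j(1-z_j)/2$ clauses of $F_\psi$. Thus Lemma 3.2(a) and (9) give

$$\|\rho_x(z)\|_{\mathrm F}^2=(1-\pi_x(z))\,(v(z)-\eta),$$

where $\pi_x(z)$ is the probability that $F_\psi$ is satisfiable, given that $\psi$ extends $\alpha(x,z,[m])$.

Below, $x$ and $z$ are independent and uniform. For each $x$ we have $\mathbb E_z\pi_x(z)\le2^{-3n}$. Therefore

$$\mathbb E\|\rho_x(z)\|_{\mathrm F}^2\le m,\qquad\mathbb E\,\Big|\|\rho_x(z)\|_{\mathrm F}^2-(v(z)-\eta)\Big|\le m2^{-3n}. \tag{11}$$

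*Step 3: the part of high degree is small.* Write $\rho_x=\lambda_x+\tau_x$, where $\lambda_x=\sum_{|u|<\ell}\rho_{x,u}$. Group the remaining sets by their $\ell$ smallest elements:

$$\tau_x=\sum_{|u|=\ell}\tau_{x,u},\qquad\tau_{x,u}=\sum_{u'\subseteq\{j:\,j>\max u\}}\rho_{x,u\cup u'}.$$

Fix $u$ with $|u|=\ell$. By Lemma 3.2(c), averaging $\|\tau_{x,u}(z)\|_{\mathrm F}^2$ over the entries $z_j$ with $j>\max u$ gives $\|\rho_{x,u}(z)\|_{\mathrm F}^2$. By (10), this is at most $r\|R_{\alpha(x,z,u)}\|^2$.

For fixed $z$, the partial assignment $\alpha(x,z,u)$ determines the clauses $C_j(x)$ for $j\in u$. It therefore determines $x$ on $\bigcup_{j\in u}T_j$. By Lemma 4.1, each partial assignment arises from at most $2^\ell$ values of $x$. Hence Lemma 3.2(b) gives

$$\mathbb E_x\|R_{\alpha(x,z,u)}\|^{2p}\le2^{\ell-n}\,\omega^{-p\ell}\,m^p.$$

By Jensen's inequality, $\mathbb E\|\tau_{x,u}(z)\|_{\mathrm F}^2\le\zeta^2$, where

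$$\zeta^2=r\,m\,(8k)^\ell\,2^{(\ell-n)/p}.$$

There are at most $N$ sets $u$ of size $\ell$, so the triangle inequality yields

$$\big(\mathbb E\|\tau_x(z)\|_{\mathrm F}^2\big)^{1/2}\le N\zeta. \tag{12}$$

*Step 4: evaluation at a point with no falsified clause.* Let

$$\Lambda(z)=\sum_{|u|\le2\ell}\ \prod_{j\in u}z_j.$$

Then $|\Lambda|\le N$. Moreover $\mathbb E_z[\Lambda(z)f(z)]=f(\mathbf 1)$ for every function $f$ of degree at most $2\ell$, where $\mathbf 1$ is the vector of all ones. Both $\|\lambda_x(z)\|_{\mathrm F}^2$ and $v(z)$ have degree at most $2\ell$, and $v(\mathbf 1)=0$. Consequently

$$\eta\le\mathbb E_x\|\lambda_x(\mathbf 1)\|_{\mathrm F}^2+\eta=\mathbb E\Big[\Lambda(z)\Big(\|\lambda_x(z)\|_{\mathrm F}^2-(v(z)-\eta)\Big)\Big].$$

Substitute $\lambda_x=\rho_x-\tau_x$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\eta\le N\big(2\sqrt m\,N\zeta+N^2\zeta^2+m2^{-3n}\big).$$

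Note that $\zeta^2\ge m2^{-n}$. If $N\zeta\le1$, the last inequality therefore gives $\eta\le4\sqrt m\,N^2\zeta$. If $N\zeta>1$, the same bound follows from $\eta\le1$.

Finally, $(\ell-n)/p\le\ell-n+n/k$. Using (7), we obtain

$$\eta^2\le16mN^4\zeta^2\le16m^2(16k^9)^\ell\,2^{n/k}\cdot r2^{-n}.$$

The theorem follows from (8). □

**Theorem 4.2.** *For every formulation of order $r$ there is an unsatisfiable formula $F\subseteq\mathcal C$ with*

$$\operatorname{ls}(F)\le r\,2^{-(1-\varepsilon_k)n}.$$

*Proof.* Let $\eta^2$ be the least SLS value of an unsatisfiable subset of $\mathcal C$. We may assume that $\eta>0$. Lemma 4.2 gives a factorization of order at most $r+2^{k+2}n+1\le n^2r$. Now apply Theorem 4.1. □

This proves Theorem 1.1(ii). The trade-off can also be stated in terms of the positive semidefinite rank of a matrix, which is the least order of a factorization such as (9).

**Corollary 4.1.** *Let $2^{-n/4}\le\eta\le1$. Consider the matrix with entries $v_F(x)-\eta$, whose rows are indexed by the unsatisfiable $k$-CNF formulas and whose columns are indexed by the assignments. Its positive semidefinite rank lies between*

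$$\eta^2\,2^{(1-\varepsilon_k)n}\qquad\text{and}\qquad4(n+1)^k\,\eta^2\,2^n.$$

*Proof.* The lower bound follows from Theorem 4.1. For the upper bound, take $s=\lfloor2\log_2(1/\eta)\rfloor$, so that $s\le n/2$ and $\eta^2\le2^{-s}<2\eta^2$. By Theorem 2.1, $v_F-\eta$ is a sum of squares of functions in $V_s$. Its Gram matrix and the matrices $Y^x$ form a factorization, whose order is bounded by (1). □

## 5 Partial Liftings Below the Square Root

Theorem 4.2 allows a formulation of order less than $2^{n/2}$ to be exact with a very small margin. We now exclude this for partial liftings, up to the loss $\varepsilon_k$ in the exponent. The following theorem implies Theorem 1.1(iii).

**Theorem 5.1.** *Suppose that the partial lifting defined by $\mathcal B$ has $\operatorname{ls}(F)>0$ for every unsatisfiable $F\subseteq\mathcal C$. Then*

$$|\mathcal B|^2\ge|W(\mathcal B)|\ge2^{(1-\varepsilon_k)n}.$$

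*Proof.* Write $W=W(\mathcal B)$. The first inequality is clear. By (7) and (8), it suffices to derive a contradiction from the assumption $N|W|2^{\ell-n}<1$.

Choose subsets $A_j\subseteq T_j$ independently and uniformly. Identify subsets of $[m]$ with vectors in $\mathbb F_2^m$, and let $A_u$ be the symmetric difference of the sets $A_j$ with $j\in u$. Then $A_u$ is a uniform subset of $\bigcup_{j\in u}T_j$. If $|u|\ge\ell$, Lemma 4.1 shows that $A_u\in W$ with probability at most $|W|2^{\ell-n}$. By the union bound, we can fix the sets $A_j$ so that

$$|u|\le2\ell\ \text{ and }\ A_u\in W\quad\Longrightarrow\quad|u|<\ell. \tag{13}$$

Let $\mathcal D=\{u:|u|<\ell,\ A_u=\emptyset\}$. Since $\emptyset\in W$, property (13) shows that $\mathcal D$ is a subspace. It has at most $N\le2^n$ elements, so $\mathcal D^\perp$ has dimension at least $3n$. At most $2^n$ vectors $c\in\mathbb F_2^m$ make the system

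$$\chi_{A_j}(x)=(-1)^{c_j},\qquad j=1,\dots,m, \tag{14}$$

solvable. Choose $c\in\mathcal D^\perp$ for which it is not solvable.

Let $F$ contain, for each $j$, the clauses on $T_j$ whose falsifying assignment violates the $j$th equation of (14). Then $F\subseteq\mathcal C$ is unsatisfiable. If $A_j=\emptyset$, then $\{j\}\in\mathcal D$ and $c_j=0$, so $F$ has no clause on $T_j$.

For $J\in W$ define

$$y_J=\begin{cases}(-1)^{c\cdot u}&\text{if }J=A_u\text{ for some }u\text{ with }|u|<\ell,\\0&\text{otherwise.}\end{cases}$$

By (13), two choices of $u$ differ by an element of $\mathcal D$. Thus $y_J$ is well defined, and $y_\emptyset=1$.

For $I,J\in\mathcal B$, write $I\sim J$ if $y_{I\Delta J}\ne0$. By (13), if $I\sim I_0$ and $I_0\sim J$, then $I\sim J$ and $y_{I\Delta J}=y_{I\Delta I_0}\,y_{I_0\Delta J}$. So $\sim$ is an equivalence relation, and $Y=(y_{I\Delta J})$ is block diagonal with positive semidefinite blocks of rank one. Hence $Y\in\mathcal K_{\mathcal B}$.

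Finally, let $C\in F$ be a clause on $T_j$ with falsifying assignment $\xi$. All subsets of $T_j$ belong to $W$, so (13) gives $y_{J\Delta A_j}=(-1)^{c_j}y_J$ for every $J\subseteq T_j$. On the other hand, $\chi_{J\Delta A_j}(\xi)=-(-1)^{c_j}\chi_J(\xi)$. The terms of

$$q_C(Y)=2^{-k}\sum_{J\subseteq T_j}\chi_J(\xi)\,y_J$$

therefore cancel in pairs. Thus $\operatorname{ls}(F)=0$, a contradiction. □

The number $|W(\mathcal B)|$ counts the scalar variables of the partial lifting. The formulations of Section 2 reduce the order of the matrix but retain all $2^n$ scalar variables, and we make no claim that they lead to a faster algorithm. Theorem 5.1 shows that, for large $k$, no exact partial lifting can have substantially fewer variables.

## 6 Application to Minimal Unsatisfiability

An unsatisfiable formula is *minimal unsatisfiable* if all its proper subformulas are satisfiable. A clause of an unsatisfiable formula is *necessary* if its removal leaves a satisfiable formula. The clause weights of [3] are fixed positive multiples of the optimal residuals $q_C(Y^*)$ over $\Omega_n$.

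We first show that the residuals of the smaller formulations still locate an unsatisfiable subformula. This statement holds for all $k$ and $n$.

**Proposition 6.1.** *Let $F$ be an unsatisfiable $k$-CNF formula, and let $Y^*$ solve its SLS problem over $\mathcal K_{\mathcal B_s}$. The clauses with $q_C(Y^*)>0$ form an unsatisfiable subformula. Every necessary clause satisfies*

$$q_C(Y^*)\ge2^{-s}/|F|.$$

*Proof.* Since $e_C\in V_s$, we have $q_C(Y^*)=L_{Y^*}(e_C^2)\ge0$. Optimality of $Y^*$ in the direction of $Y^x$, together with Theorem 2.1, gives

$$\sum_{C\in F}q_C(Y^*)\,e_C(x)\ge\operatorname{ls}(F)\ge2^{-s}/|F|\qquad\text{for every }x.$$

Thus every assignment falsifies a clause with positive residual. If $C$ is necessary, choose an assignment that falsifies only $C$. □

For large $k$, the magnitude of the residuals cannot be preserved, even on minimal unsatisfiable formulas.

**Corollary 6.1.** *Let $k\ge2^{12}$ and let $n$ be sufficiently large. For every formulation of order $r$ there is a minimal unsatisfiable $k$-CNF formula $G$ with at most $2^{k+2}n$ clauses such that*

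$$\operatorname{ls}(G)\le r\,2^{-(1-\varepsilon_k)n}.$$

*Over $\Omega_n$, the same formula has SLS value $1/|G|$.*

*Proof.* Let $G$ be a minimal unsatisfiable subformula of the formula in Theorem 4.2. Deleting clauses does not increase the SLS value, which proves the first assertion.

Over $\Omega_n$, Theorem 2.1 with $s=0$ shows that the value is at least $1/|G|$. For each clause of $G$, choose an assignment that falsifies only that clause. The average of the corresponding matrices $Y^x$ attains the bound. □

In particular, a formulation that reproduces the SLS values of $\Omega_n$ to within a factor $2^{o(n)}$ has order at least $2^{(1-\varepsilon_k-o(1))n}$. Detecting unsatisfiability requires only order $2^{n/2}n^{O(k)}$.

## 7 Conclusion and Future Research

We have shown that $k$-SAT has exact semidefinite formulations of every order $r$ between about $2^{n/2}$ and $2^n$, with least squares margin $r/2^n$ up to a polynomial factor. For large $k$, no formulation with a fixed feasible region improves this margin by more than a factor $2^{\varepsilon_kn}n^{O(k)}$. Among partial liftings, the exponent $1/2$ is optimal as $k$ grows.

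Three questions are not settled here.

1. Does Theorem 1.1(iii) hold for arbitrary formulations? Below order $2^{n/2}$, our general result shows that the margin is exponentially small, but not that it is zero. Hrubeš [12] showed that formulations with very small margins can simulate monotone computation, so further ideas may be needed.
2. What is the optimal exponent when $\mathcal B$ may be chosen after the formula is known? Sokolov [23] proved exponential lower bounds for the corresponding proof system.
3. What is the trade-off between order and margin for small $k$, and in particular for 3-SAT?
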